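# Limits of the Depth Estimate in Adaptive Visual Tracking: A Scale Law, and a Conic Criterion for Cartesian Pseudoinverse Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what the depth estimate converges to in H. Wang's observer-based adaptive visual tracking scheme. We show that a weighted norm of the kinematic parameter estimate obeys an exact balance law and is conserved under ideal velocity control. This law selects the scale of the estimate, which images cannot determine. We then consider one feature point, known arm kinematics, an unknown camera, and the Cartesian pseudoinverse with vanishing joint velocity error. Among solutions that stay bounded and away from singularities, the estimated camera always converges to a multiple of the true one if and only if the periodic desired image path is not contained in a line, an ellipse, a parabola, or a hyperbola. No excitation of closed-loop signals is assumed and no data are stored. For a velocity-controlled Cartesian robot the convergence is exponential, and it holds near the true camera without any assumption on the solution.

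## I. Introduction

Adaptive visual servoing allows a manipulator to follow an image-space trajectory with an uncalibrated camera. When the depth varies, the usual approach is to estimate it together with the depth-independent interaction matrix [3]–[5]. Wang [1] designed such a controller without image-space velocity measurement, and related schemes appear in [2], [6]. In the simulation of [1], the estimated depth moves toward the actual depth without reaching it. Similar tendencies are reported in [2], [6]. The analyses in these three papers show that the estimate is bounded, but do not identify its limit.

Existing guarantees of parameter convergence in visual servoing fall broadly into two classes. The first assumes persistent excitation of a regressor (e.g., [7]). The second adds past measurements to the adaptation law and assumes that they are informative, as in the projection-error method of [3] and in composite learning under interval excitation [8]. These results have two limitations for our purpose: 1) their hypotheses concern the motion of the robot, whereas the designer specifies only its image; 2) those of the second class do not apply to the direct adaptation law of [1]. Conditions on the reference alone are known for linear plants [9] and for joint-space tracking [10]. In visual tracking, however, the motion along the viewing ray is chosen by the estimated camera. A wrong estimate may therefore steer the robot along a path that never exposes the error.

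We determine when this happens. Except in the last item, the results concern solutions that stay bounded and away from singularities (Assumption 1).

1. For the controller of [1], with uncertain kinematics and dynamics, a balance law gives the only multiple of the true parameter to which the estimate can converge (Theorem 1).
2. For one feature point and known arm kinematics, suppose that the limiting references contain no conic arc. Then the ratio of estimated to actual depth becomes constant over time windows of any fixed length. Moreover, the camera is identified up to scale unless the limiting motions are planar (Theorem 2).
3. If in addition the pseudoinverse is Cartesian and the velocity error vanishes, the statement on depth holds for *every* reference. When the estimated camera matrix stays uniformly nonsingular, lines and nondegenerate conics are exactly the periodic paths on which identification can fail (Theorem 3).
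4. For a velocity-controlled Cartesian robot and a periodic reference, the true camera is locally exponentially attracting, up to scale, exactly when the viewing rays do not lie on a right circular cone or a plane (Theorem 4).

To our knowledge, Theorem 3 is the first necessary and sufficient condition for camera identification by such a controller that involves only the desired image path.

Several ingredients are classical. Twisted cubics and planes arise in the critical configurations of camera resection [11], [12]. Integrability of pseudoinverse control is studied in [13]. Norm conservation caused by scale invariance is familiar for gradient flows in machine learning [14]. Our contribution is to show how these act together in the adaptive loop. In particular, the Cartesian pseudoinverse confines the feature to a sphere about the *estimated* optical center, and the only critical paths on that sphere lie in circles.

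## II. Kinematics and Dynamics

Consider a manipulator with joint position $q\in R^n$ and a fixed pinhole camera observing $m$ feature points. Their stacked image $x\in R^{2m}$ satisfies
$$Z(q)x=y(q)+\text{const},\qquad Z=\mathrm{diag}[z_1I_2,\dots,z_mI_2],$$
where $z_i$ is the depth of the $i$-th point.

The functions $Z$ and $y$ are smooth in $q$ and linear in an unknown vector $a$, which stacks the parameters $a_z^\perp$ and $a_z$ of [1]. We write $Z_b$ and $y_b$ for the model with $a$ replaced by $b$, and a hat indicates $b=\hat a$. Define $J_b$ by
$$J_b(q,u)\dot q=\dot y_b-\dot Z_bu,\qquad u\in R^{2m}, \tag{1}$$
where the derivatives are taken with $b$ fixed. The overall kinematics is then
$$Z\dot x=J_a(q,x)\dot q. \tag{2}$$

The dynamics is $M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau$. As usual, $M$ is uniformly positive definite, $\dot M-2C$ is skew-symmetric, and $M\ddot q_r+C\dot q_r+g=Y_da_d$ with a known regressor $Y_d$.

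Theorems 2–4 concern the following case.

*Camera model:* There is one feature point, and its position $r(q)\in R^3$ is a known function. With $\xi=[x^T,1]^T$,
$$z\xi=D(r-r_c),\qquad z=d_3^Tr+d_0. \tag{3}$$
Here $D$ is invertible with third row $d_3^T$, and $r_c$ is the optical center. The unknown parameter is $a=(D,d_0)\in R^{10}$. For $b=(D_b,d_{0b})$, the vector $y_b$ consists of the first two entries of $D_br$, and
$$J_b(q,u)=N_b(u)J_p(q),\qquad N_b(u)=[I_2,\,-u]D_b,\qquad J_p=\partial r/\partial q.$$

*Property 1:* $N_b(u)w=0$ if and only if $D_bw$ is a multiple of $[u^T,1]^T$.

A *Cartesian robot* is the case $r=q\in R^3$. It includes gantries with unknown axis scales, axis directions, and tool offset, since an invertible affine map can be absorbed into (3).

The desired trajectory $x_d$ and its first two derivatives are bounded. A *limit* of $x_d$ is a locally uniform limit of $x_d(t_k+\cdot)$ with $t_k\to\infty$. The limits of a periodic trajectory are its time shifts.

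*Definition 1:* A trajectory in $R^2$ is *conic* if its range lies in a single line, ellipse, parabola, or hyperbola.

## III. Limits of the Adaptive Estimates

### A. The balance law

Let $x_o$ be the observer state, and set
$$e=x-x_d,\qquad e_o=x_o-x,\qquad \dot x_r=\dot x_d-\gamma(x_o-x_d),$$
$$u=\tfrac12(x_o+x_d),\qquad u_o=x+\tfrac12(x_o-x_d),\qquad \hat J^*=J_{\hat a}(q,u).$$
The observer and the joint reference velocity of [1] can be written as
$$\hat Z(\dot x_o+\alpha e_o)=J_{\hat a}(q,u_o)\dot q,\qquad \dot q_r=G\hat Z\dot x_r, \tag{4}$$
with $G=\hat J^{*+}$. We allow $G$ to be any right inverse of $\hat J^*$. Throughout, $\gamma>0$ and $\alpha>\gamma/4$, which includes the range $\alpha>\gamma/3$ of [1].

Define the regressors $Y_c$ and $Y_o$ by
$$Y_cb=J_b(q,u)\dot q-Z_b\dot x_r,\qquad Y_ob=J_b(q,u_o)\dot q-Z_b(\dot x_o+\alpha e_o).$$
In the notation of [1], $Y_c=[Y_z^\perp,-Y_z^{**}]$ and $Y_o=[Y_z^\perp,-Y_z^*]$. The two kinematic adaptation laws of [1] therefore combine into
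$$\dot{\hat a}=\Gamma(Y_c^Te-Y_o^Te_o),\qquad \Gamma=\mathrm{diag}[\Gamma_z^\perp,\Gamma_z]>0. \tag{5}$$

Let $s=\dot q-\dot q_r$. The inner loop is either ideal velocity control, $s\equiv0$, or the Slotine–Li law [15]
$$\tau=-(\hat J^{*T}K\hat J^*+K_0)s+Y_d\hat a_d,\qquad \dot{\hat a}_d=-\Gamma_dY_d^Ts, \tag{6}$$
with $K,\Gamma_d>0$ and $K_0\ge0$. The choice in [1] is $K_0=0$, and joint-space damping is used in [2]. The function $\frac12s^TMs+\frac12(\hat a_d-a_d)^T\Gamma_d^{-1}(\hat a_d-a_d)$ has derivative $-s^T(\hat J^{*T}K\hat J^*+K_0)s$. Hence $\hat a_d$ is bounded and
$$s\in\mathcal L_\infty,\qquad \hat J^*s\in\mathcal L_2. \tag{7}$$

The next assumption makes explicit the boundedness and nonsingularity on which the analysis of [1] also relies.

*Assumption 1:* The solution exists for all $t\ge0$. The configuration, with revolute angles taken modulo $2\pi$, stays in a compact set on which all depths are positive. The estimated depths are uniformly positive and $G$ is bounded. We call such a solution *regular*.

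Write $\langle b,b'\rangle=b^T\Gamma^{-1}b'$ and $\|b\|^2=\langle b,b\rangle$, and let $|\cdot|$ be the Euclidean norm. Equation (4) says that
$$Y_o\hat a=0,\qquad Y_c\hat a=\hat J^*s. \tag{8}$$
From (1) and (2),
$$Y_ca=Z[\dot e+\gamma(e+e_o)]+\tfrac12\dot Z(e-e_o), \tag{9}$$
$$Y_oa=-Z(\dot e_o+\alpha e_o)-\tfrac12\dot Z(e+e_o). \tag{10}$$
Define
$$W=\tfrac12e^TZe+\tfrac12e_o^TZe_o,\qquad Q=\gamma e^TZe+\gamma e^TZe_o+\alpha e_o^TZe_o.$$
Pairing (5) first with $\hat a$ and then with $a$ gives
$$\frac{d}{dt}\,\tfrac12\|\hat a\|^2=e^T\hat J^*s, \tag{11}$$
$$\frac{d}{dt}\big(W-\langle a,\hat a\rangle\big)=-Q. \tag{12}$$
The Lyapunov computation in [1] is the sum of these two identities. We use them separately.

**Theorem 1:** Every regular solution has the following properties.

(i) $e\to0$, $e_o\to0$, and $\|\hat a\|\to\lambda\|a\|$, where $\lambda>0$ is given by
$$\lambda^2\|a\|^2=\|\hat a(0)\|^2+2\int_0^\infty e^T\hat J^*s\,dt. \tag{13}$$
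If $s\equiv0$, then $\|\hat a\|$ is constant and $\lambda=\|\hat a(0)\|/\|a\|$.

(ii) Every sequence $t_k\to\infty$ has a subsequence along which $(\hat a,q,x_d)(t_k+\cdot)$ converges locally uniformly on $R$ to a *limit motion* $(b,\bar q,\bar x_d)$. Here $b$ is constant, the true image of $\bar q$ is $\bar x_d$, and
$$Z_b(\bar q)\bar x_d-y_b(\bar q)=\text{const}. \tag{14}$$

(iii) If $b$ is a multiple of $a$ for one limit motion, then $\hat a\to\lambda a$ and $\hat z_i/z_i\to\lambda$ for all $i$.

We say that a solution *calibrates* if $\hat a\to\lambda a$.

*Proof:* Since $\alpha>\gamma/4$, we have $Q\ge c_0(|e|^2+|e_o|^2)$ for some $c_0>0$. Let $E(t)^2=\int_0^t(|e|^2+|e_o|^2)$, and let $\ell$ be the $\mathcal L_2$ norm of $\hat J^*s$. Equation (11) gives $\|\hat a\|^2\le\|\hat a(0)\|^2+2\ell E$. Equation (12) then gives
$$W+c_0E^2\le W(0)-\langle a,\hat a(0)\rangle+\|a\|\big(\|\hat a(0)\|^2+2\ell E\big)^{1/2}.$$
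Thus $E$, $W$, and $\hat a$ are bounded. By (2), (4), and (7), so are $\dot q$, $\dot e$, $\dot e_o$, $Y_c$, and $Y_o$. Barbalat's lemma yields $e,e_o\to0$, and (5) yields $\dot{\hat a}\to0$. The right side of (11) is integrable, which proves (13). The limit of $\|\hat a\|$ is nonzero because the estimated depths are uniformly positive.

The Arzelà–Ascoli theorem gives the subsequence in (ii), along which $\dot x_d(t_k+\cdot)$ may also be taken to converge. The limit $b$ is constant since $\dot{\hat a}\to0$. On any window of fixed length about $t_k$,
$$\frac d{dt}\big[y_b(q)-Z_b(q)x_d\big]=J_b(q,x_d)\dot q-Z_b\dot x_d=\hat J^*s+o(1).$$
The integral of $|\hat J^*s|$ over the window tends to zero, and (14) follows.

By (12) and $W\to0$, the quantity $\langle a,\hat a\rangle$ converges. Hence $\|\hat a-\lambda a\|$ converges. If $b$ is a multiple of $a$, then $z_b>0$ and $\|b\|=\lambda\|a\|$ force $b=\lambda a$. The limit of $\|\hat a-\lambda a\|$ is then zero. ∎

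*Remark 1:* Under ideal velocity control, a calibrating solution recovers the actual depth only if $\|\hat a(0)\|=\|a\|$. The scale is set by the initial guess and the adaptation gains, and no amount of excitation changes it.

*Remark 2:* Suppose that (5) is projected, in the metric $\langle\cdot,\cdot\rangle$, onto a closed convex *cone* containing $a$. The added term $\nu$ satisfies $\langle\nu,\hat a\rangle=0$ and $\langle\nu,a\rangle\ge0$, and it is no larger than the unprojected update. Then (11) is unchanged and (12) holds with "$\le$", so Theorem 1 remains valid.

### B. Conic paths

From now on we use the camera model. Along a limit motion we drop the bars and write $\xi=[x_d^T,1]^T$. Equation (14) becomes
$$z_b\xi=D_br+\beta, \tag{15}$$
where $\beta\in R^3$ is constant and has third entry $d_{0b}$.

We say that the depth estimate *locks* if, for every $L>0$, the oscillation of $\hat z/z$ on $[t,t+L]$ tends to zero as $t\to\infty$. By Theorem 1(ii), this holds whenever $z_b/z$ is constant along every limit motion.

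The following lemma uses the classical parametrization of the critical cubic [11], [12].

*Lemma 1:* Let $p(t)\in R^3\setminus\{0\}$ and $\rho(t)\in R$ be continuous on an interval, and suppose that $Ap+\delta=\rho p$ with constant $A$ and $\delta$.

(a) If $\rho$ is constant, then either $(A,\delta)=(\rho I_3,0)$ or $p$ stays in a plane.

(b) If $\rho$ is not constant, then on some subinterval $p$ is proportional to $w_0+\rho w_1+\rho^2w_2$, with constant vectors $w_j$.

(c) If $|p|$ is constant, then $\rho$ is constant.

*Proof:* For (a), a nonzero row of $A-\rho I_3$ gives the equation of a plane containing $p$. If there is no such row, then $\delta=0$.

Suppose that $\rho$ is not constant. It then takes infinitely many values that are not eigenvalues of $A$, and at such values
$$p=F(\rho):=(\rho I_3-A)^{-1}\delta=\frac{\mathrm{adj}(\rho I_3-A)\,\delta}{\det(\rho I_3-A)}.$$
The numerator has degree at most two, which proves (b). If $|p|\equiv R>0$, the rational function $F^TF$ equals $R^2$ at infinitely many points, and hence identically. This contradicts $F(\rho)\to0$ as $\rho\to\infty$, and proves (c). ∎

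Our next result holds for any right inverse and for $K_0=0$. It therefore covers the unmodified controller of [1].

**Theorem 2:** In the camera model, suppose that no limit of $x_d$ is conic on any time interval of positive length. Then the depth estimate of every regular solution locks. Moreover, either the solution calibrates, or the feature moves in a plane in each of its limit motions.

The hypothesis holds, for example, if $x_d$ is periodic, real analytic, and not conic.

*Proof:* On a limit motion, set $p=r-r_c=zD^{-1}\xi$. Equation (15) gives
$$D^{-1}D_b\,p+D^{-1}(D_br_c+\beta)=(z_b/z)\,p. \tag{16}$$
If $z_b/z$ were not constant, Lemma 1(b) would make $\xi$ proportional to $D(w_0+\rho w_1+\rho^2w_2)$ on an interval. There $x_d$ would lie in a nondegenerate conic if the $w_j$ are independent, and in a line otherwise. Both cases are excluded, so $\rho=z_b/z$ is constant.

By Lemma 1(a), either the motion is planar, or $D_b=\rho D$ and $\beta=-\rho Dr_c$. In the latter case $b=\rho a$, and Theorem 1(iii) applies. ∎

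To decide whether planar motions occur, we must specify $G$. We take the *Cartesian pseudoinverse*
$$G=J_p^+(q)\,\hat N^+(u), \tag{17}$$
where $J_p$ has full row rank on the compact set of Assumption 1. This form is used, for example, in [6]. For a Cartesian robot it is exactly the choice $\hat J^{*+}$ of [1].

We also require $s\to0$. This is automatic under (6) with $K_0>0$. Indeed, $s\in\mathcal L_2$ in that case, and the bounds in the proof of Theorem 1 make $\ddot q_r$ and $\dot s$ bounded.

**Theorem 3:** Consider the camera model with (17), and regular solutions with $s\to0$.

(i) For every desired trajectory, the depth estimate locks.

(ii) If some limit of $x_d$ is not conic and $\liminf_{t\to\infty}|\det\hat D|>0$, then the solution calibrates.

(iii) Let the robot be Cartesian. For every camera and every conic $x_d$, there is a regular solution with $e=e_o=0$ and $s=0$ on which $\hat a$ is constant, $\hat D$ is invertible, and $\hat a$ is not a multiple of $a$.

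In particular, for a periodic reference and a uniformly nonsingular $\hat D$, calibration is guaranteed if and only if the reference is not conic.

*Proof:* We have $\dot r=\hat N^+\hat z\dot x_r+J_ps$, and $\hat N^+=J_pG$ is bounded. Along a limit motion, $N_b(x_d)$ therefore has rank two, and
$$\dot r=N_b^+(x_d)z_b\dot x_d,\qquad\text{so that}\qquad \dot r\perp\ker N_b(x_d). \tag{18}$$

*1) The case of invertible $D_b$.* Let $r_b=-D_b^{-1}\beta$ be the estimated optical center, and set
$$p=r-r_b=z_bD_b^{-1}\xi\ne0.$$
By Property 1, $p$ spans $\ker N_b(x_d)$. Equation (18) thus shows that $|p|$ is constant. Multiplying (3) by $D_b^{-1}$ gives
$$D_b^{-1}D\,p+D_b^{-1}D(r_b-r_c)=(z/z_b)\,p. \tag{19}$$
By Lemma 1(c), $z/z_b$ is constant. By Lemma 1(a), either $b$ is a multiple of $a$, or $r$ lies in a plane as well as on a sphere. In the second case $r$ lies in a circle, and its perspective image $x_d$ is conic.

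Applying this to a limit motion whose reference is not conic, and using Theorem 1(iii), proves (ii).

*2) The case of singular $D_b$.* Since $N_b(x_d)$ has rank two, the kernels of $D_b$ and $N_b(x_d)$ are the same fixed line. By Property 1, $\xi$ is not in the range of $D_b$. By (18), $r(t)=r(0)+P\sigma(t)$, where the two columns of $P$ span $(\ker D_b)^\perp$. Hence
$$z_b\xi=B\begin{bmatrix}\sigma\\1\end{bmatrix},\qquad z\xi=B'\begin{bmatrix}\sigma\\1\end{bmatrix},$$
where $B=[D_bP,\ z_b(0)\xi(0)]$ is invertible and $B'=[DP,\ z(0)\xi(0)]$. The continuous function $z/z_b$ is thus an eigenvalue of $B^{-1}B'$ at all times, and so it is constant. Together with step 1, this proves (i).

*3) Construction for (iii).* Suppose first that $x_d$ lies in a nondegenerate conic. Then $w=D^{-1}\xi$ lies on a cone $\sum_j\sigma_jw_j^2=0$, where $\sigma_1\ge\sigma_2>0>\sigma_3$ in suitable orthonormal coordinates. Write this equation as
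$$\sigma_2|w|^2+l_+(w)l_-(w)=0,\qquad l_\pm(w)=\sqrt{\sigma_1-\sigma_2}\,w_1\pm\sqrt{\sigma_2-\sigma_3}\,w_3.$$
On the cone, $l_+$ vanishes only at the vertex. The closure of the range of $w$ is compact and connected and omits the vertex. After changing the signs of both forms if necessary, $l_+(w(t))$ is therefore uniformly positive.

Set $r=r_c+w/l_+(w)$. This motion has image $x_d$. It lies in the plane $\Pi=\{r:l_+(r-r_c)=1\}$ and on the sphere $\sigma_2|r-r_c|^2+l_-(r-r_c)=0$, and hence on a circle.

Choose $r_b\notin\Pi$ on the axis of this circle, with $r_b\ne r_c$. Let $\Phi$ be the invertible affine map that fixes $\Pi$ pointwise and sends $r_b$ to $r_c$. Define $b$ by the identity
$$D_br'+\beta=D(\Phi(r')-r_c),\qquad r'\in R^3. \tag{20}$$
Then $D_b$ is invertible and is not a multiple of $D$. Along the motion, (15) holds with $z_b=z$. Differentiating it gives $N_b(x_d)\dot r=z_b\dot x_d$. Since $|r-r_b|$ is constant, we also have $\dot r\perp\ker N_b(x_d)$. Hence (18) holds, and $x_o=x_d$, $\hat a=b$ solve (4) and (5) with $s=0$. Under (6), take $\hat a_d=a_d$. Regularity follows from compactness.

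If $x_d$ lies in a line, take $r=r_c+Rw/|w|$ with $R>0$. This motion lies in a plane through $r_c$. Use (20) with $r_b=r_c$ and any invertible affine map $\Phi\ne\mathrm{id}$ that fixes this plane pointwise. The same verification applies. ∎

*Remark 3:* Under the usual normalization $|d_3|=1$, calibration gives metric information despite the factor $\lambda$:
$$\hat z/|\hat d_3|-z\to0,\qquad r-\hat z\hat D^{-1}[x^T,1]^T\to r_c.$$

*Remark 4:* The determinant condition in (ii) cannot be omitted. Let $k=d_3/|d_3|$, $D_b=D(I_3-kk^T)$, and $d_{0b}=z_0>0$. With this constant-depth model, a Cartesian robot tracks any reference exactly in the plane $z=z_0$.

For $s\equiv0$ the condition can be secured by the initial data. By (11) and (12), $\hat a$ stays in the cap
$$\{b:\ \|b\|=\|\hat a(0)\|,\ \langle a,b\rangle\ge\langle a,\hat a(0)\rangle-W(0)\},$$
so it suffices that this cap contain no $b$ with singular $D_b$.

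The failure on nondegenerate conics is caused by the pseudoinverse. An arbitrarily small motion along the estimated viewing ray removes it.

*Corollary 1:* In the setting of Theorem 3, let $x_d$ be $T$-periodic and not contained in a line. Add the term $\mu(t)\hat zJ_p^+\hat D^{-1}[u^T,1]^T$ to $\dot q_r$, where $\mu=\epsilon\cos(\pi t/T)$ and $\epsilon\ne0$. Then every regular solution with $s\to0$ and $\inf|\det\hat D|>0$ calibrates.

*Proof:* The added term lies in $\ker\hat J^*$ and is bounded whenever $\hat a$ and $x_o$ are. Hence Theorem 1 still holds. Along a limit motion, (19) is unchanged, while $\frac d{dt}\log|p|$ is now a time shift of $\mu$. Since $p$ is a positive multiple of $D_b^{-1}\xi$, we obtain $p(t+T)=k(t)p(t)$, with $k(t)\ne1$ except at isolated times.

Write (19) as $Ap+\delta=\rho p$. Both $Ap+\delta$ and $kAp+\delta$ are parallel to $p$, so $\delta$ is parallel to $p(t)$ for all $t$. The vectors $p(t)$ span $R^3$, and thus $\delta=0$. Now $\rho$ is a continuous eigenvalue of $A$ and is therefore constant. It follows that $A=\rho I_3$, so $b$ is a multiple of $a$. ∎

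### C. Exponential convergence without Assumption 1

Consider a Cartesian robot with $G=\hat J^{*+}$, $s\equiv0$, and a $T$-periodic reference. The closed loop is a periodic differential equation for $(r,x_o,\hat a)$ on the open set
$$\mathcal D=\{z>0,\ \hat z>0,\ \det\hat D\ne0\}.$$
Let $v(t)$ be the unit vector along $D^{-1}[x_d^T,1]^T$, and set
$$\lambda=\|\hat a\|/\|a\|,\qquad \theta=\hat a-\lambda a,\qquad \zeta=(e,e_o,\theta),\qquad R=|r-r_c|.$$
By (11), $\lambda$ is constant. The solutions with $\zeta=0$ are the *calibrated motions* $r=r_c+Rv(t)$, with $R$ constant.

**Theorem 4:** In this setting the following statements hold.

(i) Suppose that the range of $v$ lies in no circle of the unit sphere, as is the case when $x_d$ is not conic. For each $\lambda>0$ and $0<R_1<R_2$, there are $\epsilon,c_1,c_2>0$ such that every solution with $R(t_0)\in[R_1,R_2]$ and $|\zeta(t_0)|\le\epsilon$ is regular for $t\ge t_0$ and satisfies
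$$|\zeta(t)|\le c_1\exp[-c_2(t-t_0)]\,|\zeta(t_0)|.$$

(ii) If the range of $v$ lies in a circle, there are solutions that do not calibrate arbitrarily close to every calibrated motion.

(iii) If $x_d$ is not conic, every maximal solution either calibrates exponentially or eventually leaves each compact subset of $\mathcal D$ and does not return.

*Proof:* Let $V=\lambda W+\frac12\|\theta\|^2$. Equations (11) and (12), with $\|\hat a\|=\lambda\|a\|$, give
$$\dot V=-\lambda Q,\qquad 2\lambda\langle a,\theta\rangle=-\|\theta\|^2. \tag{21}$$

(i) Use $(\zeta,R)$ as coordinates on the set $\mathcal K=\{|\zeta|\le\epsilon_0,\ R_1/2\le R\le2R_2\}$, which lies in $\mathcal D$ for small $\epsilon_0$. On $\mathcal K$, the function $V$ is bounded above and below by positive multiples of $|\zeta|^2$. The vector field is smooth in these coordinates, uniformly in $t$, and vanishes at $\zeta=0$. Hence
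$$|\dot\zeta|+|\dot R|\le c|\zeta|. \tag{22}$$

As in the linear theory [16], the main step is a uniform decrease over one period. We claim that there is $\eta>0$ such that
$$V(t+T)\le(1-\eta)V(t) \tag{23}$$
on every solution segment in $\mathcal K$ with $V(t)$ sufficiently small.

Otherwise there are segments starting at times $t_k\in[0,T]$, with initial values $0<V_k\to0$, for which $V_k^{-1}\int_{t_k}^{t_k+T}Q\to0$. By (21) and (22), the functions $\zeta_k(t_k+\cdot)/\sqrt{V_k}$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. Along a subsequence they converge uniformly, and the segments converge to one period of a calibrated motion.

The first two components of the normalized limit vanish, because the normalized integral of $Q$ tends to zero. By (5), the third component is a constant $\bar\theta$. The definition of $V$ and (21) give
$$\|\bar\theta\|^2=2,\qquad \langle a,\bar\theta\rangle=0. \tag{24}$$
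From (8) and (10),
$$\lambda^{-1}Y_o\theta=z(\dot e_o+\alpha e_o)+\tfrac12\dot z(e+e_o).$$
Divide by $\sqrt{V_k}$ and integrate over any subinterval, integrating $z\dot e_o$ by parts. The right side tends to zero. Therefore $N_{\bar\theta}(x_d)\dot r=z_{\bar\theta}\dot x_d$ along the calibrated motion.

Integrating this identity gives (15), and hence (16), with $b=\bar\theta$. Here $p=Rv$ has constant norm and lies in no plane. Lemma 1(c) and (a) make $\bar\theta$ a multiple of $a$, which contradicts (24). This proves (23).

The exponential bound now holds as long as the solution stays in $\mathcal K$. By (22), the total variation of $R$ during this time is at most $(cc_1/c_2)|\zeta(t_0)|$. For small $\epsilon$, the solution therefore never reaches the boundary of $\mathcal K$.

(ii) Each calibrated motion lies on a circle whose axis passes through $r_c$. If the plane of this circle omits $r_c$, use (20) with $r_b$ on the axis and close to $r_c$. If it contains $r_c$, use the construction for a line with $\Phi$ close to the identity.

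(iii) Suppose that the second alternative fails. Then the solution exists for all positive times, and its state converges in $\mathcal D$ along some sequence $t_k\to\infty$ that converges modulo $T$. The function $V$ is nonnegative and nonincreasing. By continuous dependence, it is constant on the forward solution from the limit state.

On that solution $e=e_o=0$ and $\hat a=b$ is constant, so (15) and (18) hold. By step 1 in the proof of Theorem 3, both $|r-r_b|$ and $z/z_b$ are constant. Since $z_b=|r-r_b|/|D_b^{-1}\xi|$, this solution stays in a compact subset of $\mathcal D$ and exists for a full period. Step 1 then gives $b=\lambda a$. Thus $\zeta(t_k)\to0$ while $R(t_k)$ has a positive limit, and (i) applies from $t_k$ for large $k$. ∎

## IV. Examples

The examples in this section are closed-form calculations.

*1) The scale in published simulations.* For the arm in [1], take $a_z=[l_2,l_3,d_C]^T$ and $a_z^\perp=k_f[l_2,l_3]^T$, where $k_f$ is the focal length times the scaling factor. This is the parametrization suggested by the sizes of the gain matrices there. The reported data give
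$$\|a\|^2=\frac{33}{0.2}+\frac{2\cdot270^2}{600}=408,\qquad \|\hat a(0)\|^2=\frac{27}{0.2}+\frac{2\cdot210^2}{600}=282.$$
Under ideal velocity control, the only positive multiple of $a$ that the estimate can approach is $\sqrt{282/408}\,a\approx0.83a$. Under torque control, the integral in (13) must be included.

The inverse-Jacobian-like controller of [2] evaluates its regressor at $\dot q_r$. That regressor annihilates $\hat a$ for every $s$, so $\|\hat a\|$ is conserved even under torque control. With the same parametrization, the data of [2] give $\|\hat a(0)\|/\|a\|\approx0.98$. The scale in that simulation is thus nearly correct from the outset.

*2) The spectrum does not decide.* The references $[\cos t,\sin2t]^T$ and $[\cos t,\cos2t]^T$ have the same autocovariance, so a spectral condition such as that of [9] cannot distinguish them. The first meets the line $x_2=1/2$ in exactly four points and is not conic, so Theorem 3(ii) applies. The second lies on a parabola, so Theorem 3(iii) applies.

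*3) A wrong camera that tracks a circle.* Let $D=I_3$, $r_c=0$, and $x_d=[h+\cos t,\ \sin t]^T$ with $h\ne0$. Take
$$D_b=\begin{bmatrix}1&0&h\\0&1&0\\0&0&1\end{bmatrix},\qquad d_{0b}=0,\qquad r=z_0\begin{bmatrix}h+\cos t\\ \sin t\\1\end{bmatrix},\qquad z_0>0.$$
The kernel of $N_b(x_d)$ is spanned by $[\cos t,\sin t,1]^T$, which is orthogonal to $\dot r$, and $N_b(x_d)\dot r=z_0\dot x_d$. The tracking and the depth estimate are exact, yet the camera estimate is never corrected. The viewing cone is not right circular, so by Theorem 4(i) these solutions coexist with an exponentially attracting family of calibrated motions.

## V. Conclusion

We have studied the limit of the depth estimate in observer-based adaptive visual tracking. Its scale is governed by an exact balance law. For one feature point and Cartesian pseudoinverse control, under the stated nonsingularity conditions, a periodic reference guarantees identification of the camera up to this scale exactly when it is not conic.

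For conic references we have shown that failure is possible, but we have not determined how large the set of failing initial conditions is. For articulated arms with the joint-space pseudoinverse, Theorem 2 leaves planar motions as the remaining obstruction, and their classification is open. With uncertain link geometry, only Theorem 1 is claimed.
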